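\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Ghost particles in dynamic PET reconstruction:\\
a sharp threshold and a Kolmogorov law for scatter debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic PET model of Mauritz, Schmitzer and Wirth reconstructs finitely many particle
trajectories from listmode data. It contains a parameter $q$ that is meant to prevent scattered
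photons from being explained by additional particles. We ask when the reconstruction has the true
number of particles, for a spherical scanner and an expected number $n\to\infty$ of events.
With a fixed regularization weight there are three different answers.
For one source, $q-1$ has a sharp threshold of order $(\log n)^{2/3}n^{-1/3}$, whose constant we identify.
For several sources at rest, the probability of a correct count converges to a number below one for
every $q$; for two sources it is given by the Kolmogorov distribution.
For two sources whose distance varies, the number of particles diverges for every $q>1$.
The last two results assume distinct masses and a small positron range.
\end{abstract}

\section{Introduction}
Positron emission tomography (PET) is sensitive enough to follow individual radiolabelled cells.
The scanner records a list $E$ of events $(t,y)$, each consisting of a time and a line along which a
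photon pair arrived. An unscattered line passes close to the current position of one of the cells.
A fixed fraction of the lines, however, stems from scattered photons and carries no spatial information.

Schmitzer, Sch\"afers and Wirth \cite{SSW} proposed to reconstruct the motion by a convex problem in
which the number of cells need not be specified. Mauritz, Schmitzer and Wirth \cite{MSW} gave a
Bayesian derivation and showed, using \cite{BCFR}, that some minimizer consists of at most $|E|$
travelling particles. The model overweights scatter by a factor $q$ so that scattered events are not
explained by additional particles, which we call \emph{ghosts}. In static one-dimensional examples all
sufficiently large $q$ achieve this \cite[\S3.3]{MSW}.

We ask for which $q$ the dynamic model itself counts the sources correctly. The difference from the
static case is that a ghost does not need the support of scattered events throughout the scan.
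It can accompany a true source most of the time and leave only for a short detour, or in order to join
another source.

\subsection{Contribution of the article}
Up to an additive constant, the functional of \cite[\S4.2]{MSW} on the time interval $[0,1]$ reads
\begin{equation}\label{eq:J}
J(\rho,\eta)=n\|\rho\|-\int\log f_{\rho_t}(y)\dd E(t,y)+\beta_nS(\rho,\eta),
\qquad f_\mu=\int_D(qb+\kappa_x)\dd\mu(x).
\end{equation}
Here $n$ is the expected number of events per unit mass, $b\in(0,1)$ is the scattered fraction of the
events, and $\kappa_x$ is the density of unscattered lines from a source at $x$.
The Benamou--Brenier energy $S(\rho,\eta)$ equals $\int|\mathrm d\eta/\mathrm d\rho|^2\dd\rho$ if
$\rho\geq0$, $\eta\ll\rho$ and $\partial_t\rho+\operatorname{div}\eta=0$, and is infinite otherwise.
We take
\[
\beta_n=\beta n^a,\qquad\beta>0,\quad-1<a<1,
\]
so that $a=0$ corresponds to a fixed prior. The ground truth consists of $K$ point sources with distinct
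masses $m_i^\dagger$ of sum one, and $N_n$ denotes the least number of particles in a minimizer of $J$.
We obtain the following results.
\begin{itemize}
\item In Section~\ref{sec:static} we study noise-free data at a single time. For bounded $q$ and small
positron range $\sigma$, the debiased fit has exactly $K$ atoms. For $q>1$ its dual certificate is
nondegenerate in the sense of Duval and Peyr\'e \cite{DP}. Thus the ghosts found below are not inherited
from the static problem.

\item In Section~\ref{sec:fit} we locate the best fit with $K$ particles, uniformly in time, and test its
optimality by a random action functional on curves. This is the primal--dual witness strategy
\cite{Wa}, with the optimality criterion for mixture likelihoods from \cite{Li}.

\item In Section~\ref{sec:one} we show that for one moving source and $a<\frac12$ the probability of
$N_n=1$ jumps from zero to one at
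\[
q-1=\frac1b\left(\frac{(1-2a)\log n}{3\Lambda\sqrt{n\beta_n}}\right)^{2/3},
\]
where $\Lambda$ is the value of a variational problem on the real line (Theorem~\ref{thm:one}).
The power $\frac23$ of the logarithm is familiar from the ground state of a Schr\"odinger operator with
white noise potential \cite{McK}, of which our action is a nonlinear relative.

\item In Section~\ref{sec:rest} we compute $\lim\Prob(N_n=K)$ for sources at rest
(Theorem~\ref{thm:rest}). For two sources at distance $d$ and a fixed prior,
\begin{equation}\label{eq:Kol}
\lim_{\sigma\to0}\lim_{n\to\infty}\Prob(N_n=2)
=\mathrm{Kol}\Big(2d\sqrt{\beta m_1^\dagger m_2^\dagger(1-1/q)}\Big),
\end{equation}
where $\mathrm{Kol}(x)=\sum_{l\in\mathbb Z}(-1)^le^{-2l^2x^2}$ for $x>0$ and $\mathrm{Kol}(0)=0$.
This expression depends neither on the scatter fraction nor on the shape of the kernel, and it stays
below one even as $q\to\infty$. The reason is that transfers between sources have a cost of
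Modica--Mortola type \cite{Mo}, so the kinetic energy acts on their masses like a total variation penalty.
In total variation denoising, Brownian bridges are known to govern spurious jumps \cite{RW,SM}.

\item In Section~\ref{sec:motion} we show that debiasing itself produces ghosts. If the distance of two
sources varies, then $N_n\to\infty$ for every $q>1$ and every $a$, provided $\sigma$ is small
(Theorem~\ref{thm:motion}).
\end{itemize}
The closest earlier work on \eqref{eq:J} is by Mauritz and Wirth \cite{MW}, who prove
$\Gamma$-convergence and convergence of minimizers as $n\to\infty$. Weak-* convergence does not control
the number of particles, though. The exact recovery theorems of \cite{DP,CD} do control it, but they give
sufficient conditions for a quadratic data term, a fixed regularizer and small noise. In \eqref{eq:J} the
weight $\beta_n/n$ of the kinetic energy relative to the mass tends to zero, and we determine where
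recovery fails. For bounds on the number of atoms in static mixture models see \cite{HSW}.

\subsection{Preliminaries and notation}
The scanner $\mathcal D\subset\R^3$ is a ball of radius $R_0$, and the tracer stays in a compact convex body
$D\subset\operatorname{int}\mathcal D$. Let $\nu$ be the normalized surface measure on
$Y=\partial\mathcal D\times\partial\mathcal D$. We regard $y\in Y$ as an oriented line with direction
$\theta\in S^2$ and foot point $s\in\theta^\perp$. The Jacobian between these two parametrizations is the
product of the cosines of the two angles of incidence divided by the squared chord length.
For a sphere this is constant, so $\mathrm d\nu=\mathrm ds\dd\theta/(4\pi^2R_0^2)$.
Functions on $Y$ are integrated with respect to $\nu$.

The positron range kernel is $\sigma^{-3}G(\cdot/\sigma)$ with
$2\sigma<\operatorname{dist}(D,\partial\mathcal D)$, where $G$ is a smooth radial probability density that
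is positive exactly on the open unit ball. Writing $p(|s|)=\int_\R G(s+u\theta)\dd u$, we have
\[
\kappa_x(y)=(1-b)\pi R_0^2\,\sigma^{-2}p\big(\operatorname{dist}(x,y)/\sigma\big),\qquad
\varphi_x=qb+\kappa_x,\qquad\eps=(q-1)b .
\]
These kernels are smooth in $(x,y)$ for $x$ near $D$, their gradients are taken in $x$, and
$\int\kappa_x=1-b$. We use two properties repeatedly.
\begin{itemize}
\item \emph{Invariance.} Translations and point reflections preserve $\mathrm ds\dd\theta$.
In particular $\int\Phi(\kappa_x)\nabla\kappa_x=0$ for continuous $\Phi$.
\item \emph{Injectivity.} The map $\mu\mapsto f_\mu$ is injective on distributions supported in $D$.
Indeed, $\int f_\mu$ determines the total mass, the X-ray transform is injective, and the Fourier transform
of $G$ is analytic and not identically zero.
\end{itemize}

The ground truth is $\rho_t^\dagger=\sum_{i=1}^Km_i^\dagger\delta_{\gamma_i^\dagger(t)}$.
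The masses are positive, pairwise distinct and of sum one. The curves
$\gamma_i^\dagger:[0,1]\to\operatorname{int}D$ are Lipschitz, and no two are at the same place at the same
time. The measurement $E$ is a Poisson point process with intensity $nf_t^\dagger\dd t\dd\nu$, where
\[
f_t^\dagger=b+\sum_im_i^\dagger\kappa_{\gamma_i^\dagger(t)}=f_{\rho_t^\dagger}-\eps .
\]
A \emph{configuration of $M$ particles} consists of masses $m_i\geq0$ and curves
$\gamma_i\in H^1([0,1];D)$, $i\leq M$. It represents $\rho_t=\sum m_i\delta_{\gamma_i(t)}$ and
$\eta_t=\sum m_i\dot\gamma_i(t)\delta_{\gamma_i(t)}$, with $S=\sum m_i\int|\dot\gamma_i|^2\dd t$.
Thus $N_n$ is the least $M$ for which such a configuration minimizes $J$; it is finite by \cite[\S4.3]{MSW}.
We identify a parameter $\xi=(m,x)$ with the measure $\sum m_i\delta_{x_i}$ and a configuration with the curve
$\xi(t)=(m,\gamma(t))$.

Throughout, $q\in[1,q_0]$ for an arbitrary fixed $q_0$. Constants in $\lesssim$, $\approx$ and $O(\cdot)$ are
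independent of $n$, $t$ and $q\in[1,q_0]$, except where $q$ is declared fixed. In Section~\ref{sec:static}
they are also independent of $\sigma$; afterwards $\sigma$ is fixed. An event holds \emph{with high
probability} if its probability tends to one. The following symbols recur.
\begin{center}
\begin{tabular}{ll}
$h=\sqrt{\beta_n/n}$ & temporal resolution of the reconstruction\\
$r_\tau=\sqrt{\log n/(n\tau)}$ & noise level on time intervals of length $\tau$\\
$r=r_h+h$ & accuracy of the best $K$-particle fit; note that $r\to0$\\
$\ell(\mu)=-\log f_\mu$ & loss of one event, a function on $Y$\\
$L_t(\mu)=\|\mu\|+\int\ell(\mu)f_t^\dagger$ & noise-free loss at time $t$\\
$Z=E/n-f_t^\dagger\dd t\dd\nu$ & noise; $Z_I[F]=\int_{I\times Y}F\dd Z$ and $Z[F]=Z_{[0,1]}[F]$
\end{tabular}
\end{center}

\section{The debiased model at a single time}\label{sec:static}
In this section we minimize $L_t$ over nonnegative measures on $D$. We first determine the structure of the
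minimizer and then compute the quantities that enter our limit theorems.

\subsection{Structure of the static fit}
The tube $T_x=\{\kappa_x>0\}$ satisfies
\begin{equation}\label{eq:tubes}
\nu(T_x)=\sigma^2/R_0^2,\qquad|\nabla^l\kappa_x|\lesssim\sigma^{-2-l}1_{T_x},\qquad
\nu(T_x\cap T_{x'})\lesssim\sigma^4\quad\text{if }|x-x'|\gtrsim1 .
\end{equation}
Fix $t$ and put $\xi^\dagger=(m^\dagger,\gamma^\dagger(t))$. Let $\Xi$ be the set of all
$\xi=\xi^\dagger+(\alpha,\sigma w)$ with $\sum\alpha_i=0$, $|\alpha_i|\leq m_i^\dagger/2$ and $|w_i|\leq1$.
For $\xi=(m,x)\in\Xi$ we abbreviate $\kappa_i=\kappa_{x_i}$, $f=f_\xi$ and $f_i=qb+m_i\kappa_i$.

\begin{lemma}[Weak interaction of sources]\label{lem:weak}
For small $\sigma$, all $\xi\in\Xi$, $w'\in\R^{3K}$ and $l=1,2$ we have
\begin{gather}
|\nabla\kappa_i|\lesssim\frac{f_i}{\sigma^2},\qquad
\int\frac{\kappa_i}f\lesssim\sigma^2,\qquad
\Big|\int\frac{\sigma\nabla\kappa_i}f\Big|\lesssim\sigma^3,\qquad
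\Big|\int\frac{\kappa_j\,\sigma\nabla\kappa_i}{f^l}\Big|\lesssim\sigma^2,\label{eq:small}\\
\int f_{\xi^\dagger}\log\frac{f_{\xi^\dagger}}f\gtrsim|\alpha|^2+|w|^2,\qquad
\int\frac{(\sum_i\sigma w_i'\cdot\nabla\kappa_i)^2}f\gtrsim|w'|^2.\label{eq:large}
\end{gather}
\end{lemma}
\begin{proof}
Since $\kappa_x\geq0$ has second derivatives of size $O(\sigma^{-4})$, Taylor's formula gives
$|\nabla\kappa_x|^2\lesssim\sigma^{-4}\kappa_x$. This proves the first bound, and the second follows from
\eqref{eq:tubes}. The last two integrals in \eqref{eq:small} vanish by invariance if all $\kappa_j$ with
$j\neq i$ are replaced by zero. This replacement changes the integrands only on a set of measure
$O(\sigma^4)$, where they are $O(\sigma^{-1})$ and $O(\sigma^{-2})$, respectively.

The functions $f$ and $f_{\xi^\dagger}$ have equal integrals and are $O(\sigma^{-2})$, so the first integral in
\eqref{eq:large} is $\gtrsim\sigma^2\int(f-f_{\xi^\dagger})^2$. For all $\theta$ outside a set of measure
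$O(\sigma^2)$, the $K$ summands of $f-f_{\xi^\dagger}$ have disjoint supports in $\theta^\perp$.
After rescaling, the $i$th summand is $m_ip(|s-w_i^\theta|)-m_i^\dagger p(|s|)$, where $w_i^\theta$ is the
projection of $w_i$ onto $\theta^\perp$. Its $L^2$-norm controls its moments of order zero and one, which are
$\alpha_i$ and $m_iw_i^\theta$. Integration over $\theta$ gives the first claim, and the same argument with
first moments gives the second.
\end{proof}

\begin{proposition}[Static fit]\label{prop:static}
Let $K=1$, or let $\sigma\leq\sigma_0$ for a sufficiently small $\sigma_0$ depending on $q_0$, the scanner and
the ground truth. Then $L_t$ has a unique minimizer. It has the form $\xi^*(t)=(m^*(t),x^*(t))$ with
\[
|m^*(t)-m^\dagger|\lesssim\eps\sigma^2,\qquad|x^*(t)-\gamma^\dagger(t)|\lesssim\eps\sigma^4,
\]
and $\xi^*=\xi^\dagger$ if $K=1$. The potential $V(z)=1-\int f_t^\dagger\varphi_z/f_{\xi^*}$ vanishes at the
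$x_i^*$, and
\begin{equation}\label{eq:V}
V(z)\geq c_\sigma\eps\min_i|z-x_i^*|^2\qquad\text{on }D
\end{equation}
with $c_\sigma>0$. For fixed $\sigma$, the Hessian $H=\nabla_\xi^2L_t(\xi^*)$ is positive definite and $\xi^*$ is
Lipschitz in $t$, uniformly in $t$ and $q$.
\end{proposition}
\begin{proof}
Let $K\geq2$. On $\Xi$, Lemma~\ref{lem:weak} gives
\[
L_t(\xi)-L_t(\xi^\dagger)=\int f_{\xi^\dagger}\log\frac{f_{\xi^\dagger}}f+\eps\int\log\frac f{f_{\xi^\dagger}}
\geq c(|\alpha|^2+|w|^2)-C\eps\sigma^2(|\alpha|+|w|).
\]
Hence a minimizer $\xi$ over $\Xi$ satisfies $|\alpha|+|w|\lesssim\eps\sigma^2$ and lies in the relative
interior. Define $V$ with this $\xi$, and put
\begin{equation}\label{eq:e}
e=f-f_{\xi^\dagger}=\sum_i\big(\alpha_i\kappa_i+m_i^\dagger\sigma w_i\cdot\nabla\kappa_i\big)+O(\sigma^{-2}|w|^2).
\end{equation}
As $f_t^\dagger=f-\eps-e$, we have $V(z)=\text{const}+\int\kappa_z(\eps+e)/f$. Stationarity means that
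$\nabla V(x_i)=0$ and that all $V(x_i)$ agree. Since $\sum m_iV(x_i)=1-\int f_t^\dagger=0$, they vanish.
Inserting \eqref{eq:e} into $\sum_im_i^\dagger\sigma w_i\cdot\nabla V(x_i)=0$ and using Lemma~\ref{lem:weak}, we find
$|w|^2\lesssim|w|(\eps\sigma^3+\sigma^2|\alpha|+\sigma^{-1}|w|^2)$. Therefore
\begin{equation}\label{eq:we}
|w|\lesssim\eps\sigma^3\qquad\text{and}\qquad|e|\lesssim\eps\sigma^2f .
\end{equation}

On the Voronoi cell of $x_i$ in $D$ we compare $V$ with $\eps U_i$, where $U_i(z)=\int(\kappa_z-\kappa_i)/f_i$.
Up to a constant the difference is $\int\kappa_z(\eps/f-\eps/f_i+e/f)$. By \eqref{eq:tubes} and \eqref{eq:we},
the $l$th derivative of this integral is $O(\eps\sigma^{2-l})$ for $l=0,1,2$. Both $V$ and $U_i$ vanish at $x_i$
together with their gradients, so
\begin{equation}\label{eq:VU}
|V(z)-\eps U_i(z)|\lesssim\eps\min\{|z-x_i|^2,\sigma^2\}.
\end{equation}
Put $\lambda_z=\log(1+m_i\kappa_z/(qb))$. Reflection at the midpoint of $z$ and $x_i$ shows
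\begin{equation}\label{eq:cosh}
m_iU_i(z)=\int\big(\cosh(\lambda_z-\lambda_{x_i})-1\big)\geq\frac12\int(\lambda_z-\lambda_{x_i})^2
\gtrsim\min\Big\{\frac{|z-x_i|^2}{\sigma^2},1\Big\}\int\lambda_{x_i}^2 .
\end{equation}
The last step is the triangle inequality in each $L^2(\theta^\perp)$, since $\lceil2\sigma/|u|\rceil$ shifts by a
vector $u$ move a disc of radius $\sigma$ off itself. Because $\int\lambda_{x_i}^2\gtrsim\sigma^2\log^2\sigma$, the
term $\eps U_i$ dominates the error \eqref{eq:VU} for small $\sigma$, and \eqref{eq:V} follows.
If $K=1$ we take $\xi=\xi^\dagger$. Then $V=\eps U_1$, and \eqref{eq:cosh} gives \eqref{eq:V} for every $\sigma$.

Now $V$ is the first variation of the convex functional $L_t$. It is nonnegative and vanishes on the support
of $\xi$, so $\xi$ is a global minimizer. It is the only one by strict concavity of the logarithm and
injectivity. Finally,
\begin{equation}\label{eq:H}
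H=\int f_t^\dagger\,\nabla_\xi\ell\otimes\nabla_\xi\ell+\operatorname{diag}\big(0,(m_i\nabla^2V(x_i))_i\big).
\end{equation}
The first term is positive definite by injectivity, and the second is positive semidefinite.
Uniqueness makes $\xi^*$ continuous in $(q,\gamma^\dagger(t))$, so the implicit function theorem and compactness
give the remaining claims.
\end{proof}

\subsection{Small positron range}
With the blocks of $H$ belonging to masses and positions we define the efficient score $\zeta$ of the masses
and its second moment $\Sigma$ by
\[
\Pi=(\mathrm{Id},-H_{mx}H_{xx}^{-1}),\qquad\zeta=\Pi\nabla_\xi\ell(\xi^*),\qquad
\Sigma=\int\zeta\otimes\zeta\,f_t^\dagger .
\]
The cost of a transfer between two sources is
\[
d_{ij}=\inf\Big\{\int_0^R|\dot c|^2+V(c)\dd u\ \Big|\ R>0,\ c\in H^1([0,R];D),\ c(0)=x_i^*,\ c(R)=x_j^*\Big\}.
\]
For $i\neq j$ it is positive if $q>1$ and zero if $q=1$.

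\begin{proposition}[Transfer cost and covariance]\label{prop:limits}
Fix $q$ and $t$, and let $\sigma\to0$. Then
\[
d_{ij}\to2\sqrt{(1-b)(1-1/q)}\,|\gamma_i^\dagger(t)-\gamma_j^\dagger(t)|,\qquad
u^T\Sigma u\to(1-b)\sum_i\frac{u_i^2}{m_i^\dagger}\quad\text{whenever }\sum_iu_i=0 .
\]
\end{proposition}
\begin{proof}
We have $\eps U_i\leq\eps(1-b)/(qb)=(1-b)(1-1/q)$. By \eqref{eq:tubes}, equality holds in the limit, uniformly at
any positive distance from $x_i^*$. The first claim follows from \eqref{eq:VU}, using a straight segment for the
upper bound and $|\dot c|^2+V\geq2\sqrt V|\dot c|$ for the lower bound.

Next, $u\cdot\zeta=-\sum u_i\kappa_i/f-(H_{xm}u)^TH_{xx}^{-1}\partial_x\ell$. By \eqref{eq:H} the second moment of
the last term is at most $(H_{xm}u)^TH_{xx}^{-1}H_{xm}u$. We have $f_t^\dagger\approx f$ by \eqref{eq:we}, so
\eqref{eq:large} gives $\sigma^2H_{xx}\gtrsim\mathrm{Id}$. Inserting $f_t^\dagger=f-\eps-e$ into \eqref{eq:H} and
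using \eqref{eq:small} and \eqref{eq:we} gives $\sigma|H_{xm}u|\lesssim\sigma^2|u|$. The last term is thus
negligible. Finally, $\int f_t^\dagger\kappa_i\kappa_j/f^2\to\delta_{ij}(1-b)/m_i^\dagger$ by \eqref{eq:tubes},
\eqref{eq:we} and dominated convergence.
\end{proof}

Lines that pass close to two sources couple their fitted masses. For unequal masses this effect never cancels.

\begin{proposition}[Fitted masses depend on the distance]\label{prop:mass}
Let $K=2$, fix $q>1$, and suppose that $|\gamma_1^\dagger-\gamma_2^\dagger|$ is not constant. Then $m_1^*$ is not
constant if $\sigma$ is small enough.
\end{proposition}
\begin{proof}
Fix a time at which the sources have distance $d$, and put $P_l=\int(\kappa_1-\kappa_2)^l/f$ at $\xi=\xi^*$.
By \eqref{eq:small}, \eqref{eq:e} and \eqref{eq:we}, the equation $V(x_1)=V(x_2)$ reads
\begin{equation}\label{eq:mass}
\eps P_1+(m_1-m_1^\dagger)P_2=O(\sigma^5).
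\end{equation}
We compare $P_l$ with $P_l^0=\int\kappa_1^l/f_1+\int(-\kappa_2)^l/f_2$, which depends on the masses but not on the
positions. As $\sigma\to0$,
\[
P_1^0\sim\nu(T_{x_1})\frac{m_2-m_1}{m_1m_2},\qquad P_2^0\sim\frac{1-b}{m_1m_2}.
\]
The integrands of $P_l$ and $P_l^0$ differ only on $T_{x_1}\cap T_{x_2}$. Parametrize these lines by their points
$x_i+\sigma s_i$ with $s_i\perp x_2-x_1$. Then $\nu(T_{x_1}\cap T_{x_2})/\nu(T_{x_1})\sim\sigma^2/(2d^2)$, and in the
limit $s_1,s_2$ are independent and uniform in the unit disc. The quantities $\nu(T_{x_i})\kappa_i/(1-b)$ converge to
$X_i=\pi p(|s_i|)$. These variables are positive, bounded, nonconstant and of mean one. Put
\[
M=m_1X_1+m_2X_2,\qquad\Omega(X_1,X_2)=\frac{m_1m_2(X_1-X_2)^2}{m_1m_2(X_1-X_2)^2+X_1X_2}.
\]
The denominator of $\Omega$ equals $M\cdot(m_1X_2+m_2X_1)$. Dominated convergence, followed by symmetrization in
$X_1,X_2$, gives up to errors $o(\sigma^2)$
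\begin{align*}
\frac{P_1}{P_1^0}&=1-\frac{\sigma^2}{2d^2}\Ex\Big[1-\frac{m_1m_2}{m_2-m_1}\frac{X_1-X_2}M\Big]
=1-\frac{\sigma^2}{2d^2}\Big(1-\frac12\Ex[\Omega]\Big),\\
\frac{P_2}{P_2^0}&=1-\frac{\sigma^2}{2d^2}\Ex\Big[\frac{X_1X_2}M\Big]
=1-\frac{\sigma^2}{2d^2}\Big(1-\frac12\Ex[(X_1+X_2)\Omega]\Big).
\end{align*}
With a third independent copy $X_3$, and $\Omega$ evaluated at $m=m^\dagger$, we obtain
\begin{equation}\label{eq:ratio}
\frac{P_1}{P_2}=\frac{P_1^0}{P_2^0}\Big(1-\frac{C_0\sigma^2}{4d^2}+o(\sigma^2)\Big),\qquad
C_0=\Ex[(X_1+X_2-X_3)\Omega(X_1,X_2)].
\end{equation}
For $0<u\leq v\leq w$ we have $\Omega(u,w)\geq\Omega(u,v)$, and hence
\[
(u+v-w)\Omega(u,v)+(u+w-v)\Omega(u,w)+(v+w-u)\Omega(v,w)\geq2u\,\Omega(u,v)+w\,\Omega(v,w).
\]
Symmetrizing in $X_1,X_2,X_3$ shows $C_0>0$.

Fix two times with different distances, and suppose that $m_1^*$ takes the same value at both.
By \eqref{eq:mass} the two values of $P_1/P_2$ differ by $O(\sigma^5)$. By \eqref{eq:ratio} and
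$m_1^\dagger\neq m_2^\dagger$ they differ by at least $c\sigma^4$. This is impossible for small $\sigma$.
\end{proof}

\section{The best fit with the true number of particles}\label{sec:fit}
In this section we minimize $J$ over configurations of $K$ particles. From now on $\sigma$ is fixed as in
Proposition~\ref{prop:static}, with $\sigma_0$ so small that the $m_i^*$ are distinct and the $x_i^*$ are
interior points of $D$.

\subsection{Control of the noise}
The fitted curves depend on the data, so we need a noise bound that holds for all integrands at once.
For functions on $Y$ we write $\|\cdot\|$ for the norm of $C^3(Y)$.

\begin{lemma}[Uniform noise bound]\label{lem:noise}
Let $\tau=\tau_n\in[h,1]$ be deterministic. With high probability, all intervals $I\subset[0,1]$ and all
$F\in W^{1,1}(I;C^3(Y))$ satisfy
\[
|Z_I[F]|\lesssim r_\tau\Big(\tau\inf_I\|F\|+\int_I\|F\|+\tau\|\dot F\|\dd t\Big).
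\]
The constant does not depend on $\tau$, and the infimum term may be omitted if $|I|\geq\tau$.
\end{lemma}
\begin{proof}
Since $\dim Y=4$, the Dirac masses are bounded in the Hilbert space $H^{-3}(Y)$. For independent centred
Hilbert space valued variables of norm at most $c$ and total second moment at most $v$, the largest norm of a
partial sum exceeds $x$ with probability at most $2\exp(-x^2/(2v+2cx/3))$ \cite[Thm.~3.4]{Pi}.
By Bernoulli approximation this also holds for compensated compound Poisson processes.
Cover $[0,1]$ by $O(1/\tau)$ intervals of length $\tau$ and apply the bound to $nZ$ on each, with
$v\approx n\tau\gg\log n$ and $x=C\sqrt{n\tau\log n}$. With high probability,
$\|Z(I'\times\cdot)\|_{H^{-3}}\lesssim\tau r_\tau$ for all intervals $I'$ of length at most $\tau$.

On such an interval write $F(t)=F(t')+\int_{t'}^t\dot F$, where $t'\in\overline{I'}$ minimizes $\|F\|$.
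Fubini's theorem gives $|Z_{I'}[F]|\lesssim\tau r_\tau(\|F(t')\|+\int_{I'}\|\dot F\|)$.
If $|I|\geq\tau$, divide $I$ into pieces of length between $\tau/2$ and $\tau$ and sum.
\end{proof}

Unless stated otherwise we use the lemma with $\tau=h$. For any configuration $\xi=(m,\gamma)$,
\begin{equation}\label{eq:split}
\frac{J(\xi)}n=\int_0^1L_t(\xi(t))\dd t+Z[\ell(\xi)]+h^2\sum_im_i\int_0^1|\dot\gamma_i|^2\dd t .
\end{equation}
With high probability $|E|/n\in[\frac12,2]$. Then $J/n\leq C$ for one unit mass at rest, while always
$J/n\geq\|\rho\|-\frac{|E|}n\log(C\|\rho\|)$. We may therefore restrict all minimizations to total masses in a fixed
compact subinterval of $(0,\infty)$. There $\|\ell(\xi)\|\lesssim1$ and
$\|\frac{\mathrm d}{\mathrm dt}\ell(\xi)\|\lesssim\sum m_i|\dot\gamma_i|$, so Lemma~\ref{lem:noise} and Young's
inequality give
\begin{equation}\label{eq:crude}
|Z[\ell(\xi)]|\leq Cr+\frac{h^2}2\sum_im_i\int_0^1|\dot\gamma_i|^2\dd t .
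\end{equation}

\subsection{Localization and optimality}
A \emph{best fit} $\hat\xi=(\hat m,\hat\gamma)$ is a minimizer of $J$ among configurations of $K$ particles.
It exists by the direct method, after discarding particles whose mass tends to zero.
All statements below hold simultaneously for all best fits.

\begin{lemma}[Localization of best fits]\label{lem:loc}
Suppose that $m^*$ is constant in time, as is the case for $K=1$ and for sources at rest.
With high probability every best fit, suitably labelled, satisfies
\[
\|\hat\xi-\xi^*\|_{L^\infty}+h\|\dot{\hat\gamma}\|_{L^\infty}\lesssim r
\]
as well as
\begin{equation}\label{eq:EL}
2h^2\hat m_i\dot{\hat\gamma}_i(t)=\int_0^t\partial_{x_i}L_{t'}(\hat\xi)\dd t'+Z_{(0,t]}[\partial_{x_i}\ell(\hat\xi)],
\end{equation}
where the right-hand side vanishes at $t=1$.
\end{lemma}
\begin{proof}
Put $\Delta_t=L_t-\min L_t$. By Proposition~\ref{prop:static} and compactness, $\Delta_t(\xi)$ is comparable to the
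squared distance from $\xi$ to the relabellings of $\xi^*(t)$. Comparing $\hat\xi$ with the configuration $\xi^*$ and
using \eqref{eq:crude} gives $\int\Delta_t(\hat\xi)\dd t\lesssim r$. After relabelling, $\hat m=m^*+o(1)$.
As the masses are distinct, it follows that $\Delta_t(\hat m,x)\approx|(\hat m,x)-\xi^*(t)|^2$ for all $x\in D^K$.

For a configuration $\xi=\xi^*+u$ with masses $\hat m$, the function $F=\ell(\xi)-\ell(\xi^*)$ satisfies
$\|F\|\lesssim|u|$ and $\|\dot F\|\lesssim|u|+|\dot u|$. Let $J_I$ be the contribution of an interval $I$ to the
right-hand side of \eqref{eq:split}, and put $e_I(u)=\int_I|u|^2+h^2|\dot u|^2\dd t$. For $|I|\geq h$,
Lemma~\ref{lem:noise} and Young's inequality give
\begin{equation}\label{eq:twosided}
c\,e_I(u)-Cr^2|I|\leq J_I(\xi)-J_I(\xi^*)\leq Ce_I(u)+Cr^2|I| .
\end{equation}
Now let $u=\hat\xi-\xi^*=(u_m,u_x)$. Taking $I=[0,1]$ shows $e_{[0,1]}(u)\lesssim r^2$, so $|u_m|\lesssim r$.

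To localize this bound we use the classical hole-filling argument. Fix $t_0$, and put
$I_k=[t_0-kh,t_0+kh]\cap[0,1]$ and $e_k=e_{I_k}(u)$. Multiply $u_x$ by a cutoff of slope at most $1/h$ that vanishes on
$I_k$ and equals one outside $I_{k+1}$. Since $D$ is convex this defines a competitor, and \eqref{eq:twosided} yields
$e_k\leq C(e_{k+1}-e_k)+Ckhr^2$. Hence $e_k\leq\frac C{C+1}e_{k+1}+khr^2$. Since the $e_k$ are bounded, iteration gives
$e_1\lesssim hr^2$. The Sobolev inequality on $I_1$ gives $|u(t_0)|\lesssim r$.

In particular the curves avoid $\partial D$, and \eqref{eq:EL} is the Euler--Lagrange equation with its natural
boundary conditions. By Lemma~\ref{lem:noise} its right-hand side oscillates by $O(hr)$ on $I_1$.
Together with $e_1\lesssim hr^2$ this bounds $h|\dot{\hat\gamma}|$.
\end{proof}

We always use the version of $\dot{\hat\gamma}$ given by \eqref{eq:EL}. With a best fit we associate the \emph{action}
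\[
\A(\gamma)=1-\frac1n\int\frac{\varphi_{\gamma(t)}}{f_{\hat\xi(t)}}\dd E+h^2\int_0^1|\dot\gamma|^2\dd t,
\qquad\gamma\in H^1([0,1];D).
\]
It is the derivative of $J/n$ with respect to adding mass on $\gamma$. In particular $\A(\hat\gamma_i)=0$.

\begin{lemma}[Optimality test]\label{lem:test}
Under the assumption of Lemma~\ref{lem:loc} the following holds with high probability.
If $\A(\gamma)<0$ for some $\gamma$, then $N_n>K$. If $\A(\gamma)>0$ for all $\gamma$ other than the $\hat\gamma_i$, then
$\hat\xi$ is the unique minimizer of $J$ and $N_n=K$.
\end{lemma}
\begin{proof}
In the first case an additional light particle improves on the best fit.
For the second case let $J(\rho,\eta)<\infty$. By the superposition principle \cite[Thm.~8.2.1]{AGS} there is a measure
$\lambda$ on integral curves of $\mathrm d\eta/\mathrm d\rho$ whose time marginals are the $\rho_t$. Consequently
$S(\rho,\eta)=\iint|\dot\gamma|^2\dd t\dd\lambda$. From $\log x\leq x-1$ and $\A(\hat\gamma_i)=0$ we obtain
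$J(\rho,\eta)-J(\hat\xi)\geq n\int\A\dd\lambda$. So $\hat\xi$ is a minimizer, and every minimizer has the form
$(m,\hat\gamma)$. By Lemmas~\ref{lem:noise} and~\ref{lem:loc}, the convex function $m\mapsto J(m,\hat\gamma)/n$ has the
positive definite Hessian $\int_0^1H_{mm}\dd t+O(r)$ at $\hat m$. Hence $m=\hat m$.
\end{proof}

\section{The number of reconstructed particles}
In this section we prove the three limit theorems. The ghosts arise from short detours in the first, from random
transfers between sources in the second, and from systematic transfers in the third.

\subsection{Sharp threshold for a single source}\label{sec:one}
Let $K=1$ and $a<\frac12$. For a position $x$ and a displacement $w$ define
\[
g_x^q(w)=\frac{\varphi_{x+w}-\varphi_x-\bar w\cdot\nabla\varphi_x}{\varphi_x},
\qquad\text{with $\bar w\in\R^3$ determined by }\int g_x^q(w)\nabla\varphi_x=0 .
\]
This is the part of the likelihood ratio that a small shift of the fitted particle cannot absorb.
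By injectivity and invariance, $\bar w$ is a well-defined smooth function of $(w,q)$ alone. It satisfies
$\bar w=w+O(|w|^2)$, so $\|g_x^q(w)\|\lesssim|w|^2$. Also $\int g_x^q(w)\varphi_x=0$. The quantities
\[
U^q(w)=\int g_x^q(w)=\int\frac{\kappa_{x+w}-\kappa_x}{qb+\kappa_x},\qquad v(w)=\int g_x^1(w)^2(b+\kappa_x)
\]
do not depend on $x$. On bounded sets $U^q(w)\approx|w|^2$ by \eqref{eq:cosh}, and $0<v(w)\lesssim|w|^4$ for $w\neq0$. Put
\begin{equation}\label{eq:Lambda}
\mathcal E_k(\omega)=\int_\R|\dot\omega|^2+kU^1(\omega)\dd u,\qquad
\Lambda=\inf_\omega\frac{\mathcal E_1(\omega)^2}{2\int_\R v(\omega)\dd u}.
\end{equation}
The infimum is over all nonzero compactly supported $\omega\in H^1(\R;\R^3)$ such that $\gamma^\dagger(t_0)+\omega$ takes
values in $D$ for some $t_0$. We have $0<\Lambda<\infty$, because $\int|\omega|^4\lesssim\|\omega\|_{H^1}^4$.
Rescaling time shows that the infimum becomes $k^{3/2}\Lambda$ if $\mathcal E_1$ is replaced by $\mathcal E_k$, $k>0$.

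The relevant size of $\eps$ and the duration of the relevant detours are
\[
\eps_*=r_h^{4/3}=\Big(\frac{\log n}{\sqrt{n\beta_n}}\Big)^{2/3},\qquad
\tau=\frac1{\lceil\sqrt{\eps_*}/h\rceil}=n^{-\vartheta+o(1)},\qquad\vartheta=\frac{1-2a}3 .
\]
They satisfy $h^2\sim\eps_*\tau^2$, $r_\tau\sim\eps_*$ and $r=o(\sqrt{\eps_*})$.
For curves $w$ such that $\gamma^\dagger+w$ stays near $D$ we write
\[
[w]_I^2=\int_I|w|^2+\tau^2|\dot w|^2\dd t,\qquad X_I(w)=\eps_*^{-1}Z_I[g^1_{\gamma^\dagger}(w)],
\]
omitting $I$ if $I=[0,1]$. Lemma~\ref{lem:noise} at scale $\tau$ shows that, with high probability,
\begin{equation}\label{eq:Xbound}
|Z_I[g^q_{\gamma^\dagger}(w)]|\lesssim\eps_*\int_I|w|^2+\tau|w||\dot w|\dd t\qquad\text{whenever }|I|\geq\tau .
\end{equation}
The same bound holds for $g^q-g^1$ with an additional factor $\eps$.

\begin{lemma}[Action of a detour]\label{lem:detour}
With high probability, uniformly over all curves $\hat\gamma+w$ in $D$,
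\[
\hat m\A(\hat\gamma+w)=\int_0^1\eps_*\tau^2|\dot w|^2+\eps U^q(w)\dd t-Z[g^q_{\gamma^\dagger}(w)]+o(\eps_*)[w]^2 .
\]
\end{lemma}
\begin{proof}
Subtract $\hat m\A(\hat\gamma)=0$ and use the Euler--Lagrange equation with the test function $\bar w$. This gives
\[
\hat m\A(\hat\gamma+w)=\hat mh^2\int_0^1|\dot w|^2+2\dot{\hat\gamma}\cdot\frac{\mathrm d}{\mathrm dt}(w-\bar w)\dd t
-\frac1n\int g^q_{\hat\gamma}(w)\dd E .
\]
Here $\hat m=1+O(r)$, and the mixed term is $O(rh\int|w||\dot w|)$.
Recall that $f_t^\dagger=\varphi_{\gamma^\dagger}-\eps$ and that $g^q_{\hat\gamma}(w)$ is orthogonal to
$\varphi_{\hat\gamma}$ and $\nabla\varphi_{\hat\gamma}$. Expanding $\varphi_{\gamma^\dagger}$ around $\hat\gamma$, we get
$\int g^q_{\hat\gamma}(w)f_t^\dagger=-\eps U^q(w)+O(r^2|w|^2)$.
Finally, $F=g^q_{\hat\gamma}(w)-g^q_{\gamma^\dagger}(w)$ satisfies
$\|F\|+h\|\dot F\|\lesssim r(|w|^2+h|w||\dot w|)$, so $|Z[F]|\lesssim r^2[w]^2$.
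All errors are $o(\eps_*)[w]^2$, because $r=o(\sqrt{\eps_*})$ and $h\sim\sqrt{\eps_*}\tau$.
\end{proof}

We divide $[0,1]$ into \emph{cells} of length $\tau$ and determine the largest fluctuation of $X$ on a bounded number of
consecutive cells.

\begin{lemma}[Extreme fluctuations]\label{lem:extreme}
Each of the following statements holds with high probability.
\begin{enumerate}
\item[(a)] Fix $R\in\N$ and $\delta>0$. For every union $I$ of at most $R$ consecutive cells and every $w$,
\[
X_I(w)\leq\Big(2\vartheta\tau\int_Iv(w)\dd t\Big)^{1/2}+\delta[w]_I^2 .
\]
The square root may be omitted if $I$ touches $0$ or $1$.
\item[(b)] Fix $\omega$ and $t_0$ as in \eqref{eq:Lambda}, a small neighbourhood of $t_0$, and
$0<x<(2\vartheta\int v(\omega))^{1/2}$. Then some translate $w=\omega((\cdot-t_1)/\tau)$ is supported in this
neighbourhood and in $[0,1]$, and satisfies $X(w)>\tau x$.
\end{enumerate}
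\end{lemma}
\begin{proof}
For $\Phi$ on $[0,R]\times Y$ and $I=(t_1,t_1+R\tau]$ put
\[
\mathcal X(\Phi)=\frac{Z_I[\Phi((\cdot-t_1)/\tau)]}{\eps_*\tau},\qquad
\varsigma(\Phi)^2=\int_0^R\!\!\int\Phi(u)^2f^\dagger_{t_1+\tau u}\dd\nu\dd u .
\]
Since $n\tau\eps_*^2\sim\log n$ and $\eps_*\to0$, the exponential formula for Poisson processes gives
\begin{equation}\label{eq:mgf}
\log\Ex\exp\big(z\mathcal X(\Phi)\log n\big)=\big(\tfrac12z^2\varsigma(\Phi)^2+o(1)\big)\log n,
\end{equation}
uniformly in $t_1$, bounded $z$ and uniformly bounded $\Phi$.

(b) By \eqref{eq:mgf} and the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ}, applied along any sequence of positions,
each translate succeeds with probability at least $n^{-x^2/(2\int v(\omega))-o(1)}$.
There are $n^{\vartheta+o(1)}$ translates with disjoint supports, and they succeed independently.

(a) It suffices to treat each number of cells separately, so let $I$ have exactly $R$ cells.
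After rescaling time, $c\tau g^1_{\gamma^\dagger}(w)/[w]_I^2$ lies in the unit ball of $W^{1,1}((0,R);C^4(Y))$ for a fixed
$c>0$. This ball is uniformly bounded. It is also precompact in $L^2((0,R);C^3(Y))$, as one sees from piecewise constant
approximation and the Arzel\`a--Ascoli theorem. Choose a finite $\iota$-net in the ball for the latter norm.

By \eqref{eq:mgf}, Chernoff's bound and a union bound over the at most $1/\tau$ positions, with high probability all net
elements satisfy $\mathcal X\leq\sqrt{2\vartheta}\,\varsigma+\iota$ at all positions. At the two boundary positions
$\mathcal X\leq\iota$, because its variance is $O(1/\log n)$. If $\Phi'$ is the difference between an element of the ball and
a nearest net element, then $\varsigma(\Phi')\lesssim\iota$, and Lemma~\ref{lem:noise} at scale $\iota\tau$ gives
\[
|\mathcal X(\Phi')|\lesssim\iota^{-1/2}\int_0^R\|\Phi'\|\dd u+\iota^{1/2}\int_0^R\|\dot\Phi'\|\dd u\lesssim\sqrt{R\iota}.
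\]
Choosing $\iota$ small and undoing the normalization proves the claim.
\end{proof}

\begin{theorem}[Threshold for the debiasing parameter]\label{thm:one}
Let $K=1$ and $a<\frac12$, let $q=q_n\geq1$ be bounded, and put
\[
q_n^{\mathrm c}=1+\frac1b\left(\frac{(1-2a)\log n}{3\Lambda\sqrt{n\beta_n}}\right)^{2/3}.
\]
If $\liminf\frac{q_n-1}{q_n^{\mathrm c}-1}>1$, then with high probability the minimizer of $J$ is unique and consists of one
particle. If $\limsup\frac{q_n-1}{q_n^{\mathrm c}-1}<1$, then with high probability $N_n\geq2$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:test}. Passing to subsequences, we may assume $\eps/\eps_*\to k\in[0,\infty]$.
The threshold corresponds to $k_{\mathrm c}=(\vartheta/\Lambda)^{2/3}$. If $k=\infty$, then Lemma~\ref{lem:detour},
\eqref{eq:Xbound} and Young's inequality give $\A(\hat\gamma+w)\gtrsim\eps_*[w]^2$. If $k<\infty$, Lemma~\ref{lem:detour}
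becomes
\begin{equation}\label{eq:limitaction}
\frac{\hat m}{\eps_*}\A(\hat\gamma+w)=\mathcal F(w)-X(w)+o(1)[w]^2,\qquad
\mathcal F_I(w)=\int_I\tau^2|\dot w|^2+kU^1(w)\dd t .
\end{equation}

Let $k<k_{\mathrm c}$. There are $\omega$, $t_0$ and $x$ with $\mathcal E_k(\omega)<x<(2\vartheta\int v(\omega))^{1/2}$.
Shrinking $\omega$ slightly, we may assume that $\gamma^\dagger(t_0)+\omega$ avoids $\partial D$.
For the translate $w$ from Lemma~\ref{lem:extreme}(b), the curve $\hat\gamma+w$ then lies in $D$, and
\eqref{eq:limitaction} is at most $\tau(\mathcal E_k(\omega)-x+o(1))<0$.

Let $k_{\mathrm c}<k<\infty$, so that $\mathcal F(w)\approx[w]^2$, and fix $R$ and $\delta$. Given $w$, choose a residue class
modulo $R$ of cell endpoints whose adjacent cells contribute at most $2[w]^2/R$ to $[w]^2$.
Let $\chi$ be piecewise affine, zero at these endpoints and one at all others.
By \eqref{eq:Xbound}, replacing $w$ by $\chi w$ changes $\mathcal F$ and $X$ by $O([w]^2/R)$.

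The chosen endpoints cut $[0,1]$ into intervals $I$ of at most $R$ cells. If $I$ touches neither $0$ nor $1$, then $\chi w$
vanishes at both its ends. Its values on $I$ lie in $(1+o(1))(D-\gamma^\dagger(t_1))$ for any $t_1\in I$, since $D$ is convex
and $\gamma^\dagger$ stays away from $\partial D$. A dilation by $1+o(1)$ changes $U^1(w)$ by $o(|w|^2)$ and $v(w)$ by $o(|w|^4)$.
The definition of $\Lambda$ therefore gives
\[
2\tau\int_Iv(\chi w)\dd t\leq\frac{1+o(1)}{k^{3/2}\Lambda}\,\mathcal F_I(\chi w)^2 .
\]
Summing Lemma~\ref{lem:extreme}(a) over all the intervals, we arrive at
\[
X(w)\leq\big((k_{\mathrm c}/k)^{3/4}+O(\delta+1/R)+o(1)\big)\mathcal F(w).
\]
For large $R$ and small $\delta$, \eqref{eq:limitaction} is thus positive for all $w\neq0$.
\end{proof}

\subsection{Limit law for sources at rest}\label{sec:rest}
Now let $K\geq2$ sources rest at $x_1^\dagger,\ldots,x_K^\dagger$, and fix $q$. Then $L$, $\xi^*$, $V$ and $H$ do not depend
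on time. Put
\[
\psi(\xi,z)=-\varphi_z/f_\xi,\qquad W(\xi,z)=1+\int\psi(\xi,z)f^\dagger .
\]
We have $W(\xi^*,\cdot)=V$, $\partial_{m_i}\ell=\psi(\xi,x_i)$ and $\partial_{x_i}\ell=m_i\nabla_z\psi(\xi,x_i)$.
The contribution of an interval $I$ to the action is
\[
\A_I(\gamma)=\int_IW(\hat\xi,\gamma)+h^2|\dot\gamma|^2\dd t+Z_I[\psi(\hat\xi,\gamma)].
\]
When dividing $[0,1]$ we take all intervals open on the left; almost surely there is no event at time zero.
The decisive quantity is the action accumulated along the fitted curves,
\[
Q_i(t)=\A_{(0,t]}(\hat\gamma_i),\qquad Q(0)=Q(1)=0 .
\]

\begin{lemma}[Switching criterion]\label{lem:switch}
Put $\Theta=\max_{i\neq j}\big(\sup_t|Q_i(t)-Q_j(t)|/h-d_{ij}\big)$ and fix $\delta>0$. With high probability,
$\Theta>\delta$ implies $N_n>K$, and $\Theta<-\delta$ implies that the minimizer is unique and $N_n=K$.
\end{lemma}
\begin{proof}
We check the conditions of Lemma~\ref{lem:test}. Write $\mathcal V_I=\int_IV(\gamma)+h^2|\dot\gamma|^2\dd t$.
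By Lemmas~\ref{lem:noise} and~\ref{lem:loc},
\begin{equation}\label{eq:AI}
|\A_I(\gamma)-\mathcal V_I|\lesssim r(h+|I|+\mathcal V_I),\qquad\operatorname{osc}_IQ\lesssim r(h+|I|).
\end{equation}

Suppose $Q_j(t)-Q_i(t)>h(d_{ij}+\delta)$. Take a curve $c$ on $[0,R]$ from $x_i^*$ to $x_j^*$ of cost below
$d_{ij}+\delta/2$, and traverse it in time $Rh$. Join it to $\hat\gamma_i$ before and to $\hat\gamma_j$ afterwards by segments
of duration $h$. Place this transition in a subinterval of $[0,1]$ containing $t$. By \eqref{eq:AI}, the resulting curve has
action at most $Q_i(t)-Q_j(t)+h(d_{ij}+\delta/2)+O(hr)<0$.

Suppose now $\Theta<-\delta$, which forces $q>1$. By \eqref{eq:V} we can fix a small $\varrho>0$ such that the closed balls of
radius $2\varrho$ around the $x_i^*$ are disjoint and $\nabla^2V$ is positive definite on them.
Assume first that $\gamma=\hat\gamma_i+w$ stays in the $i$th ball during $I$. Expand $\A_I(\gamma)$ around $\hat\gamma_i$.
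By \eqref{eq:EL}, the terms linear in $w$ reduce to the boundary values of $2h^2\dot{\hat\gamma}_i\cdot w$.
The Taylor remainder of $W$ is $\gtrsim|w|^2$, and the remainder $F$ of $\psi$ satisfies
$\|F\|+h\|\dot F\|\lesssim|w|^2+h^2|\dot w|^2$. Hence
\begin{equation}\label{eq:well}
\A_I(\gamma)-\A_I(\hat\gamma_i)\geq c\int_I|w|^2+h^2|\dot w|^2\dd t-Chr,
\end{equation}
and the last term is absent for $I=[0,1]$.

For a general curve $\gamma$, call a component of $\{t\mid\min_i|\gamma(t)-x_i^*|>\varrho\}$ an \emph{excursion} if this
distance exceeds $2\varrho$ somewhere on it. There are finitely many. If there is none, \eqref{eq:well} shows $\A(\gamma)>0$
unless $\gamma$ is a fitted curve. On an excursion $I$ we have $V(\gamma)\gtrsim\varrho^2$, and either $I=[0,1]$ or $\gamma$
travels a distance of at least $\varrho$. Thus $h+|I|\leq C_\varrho\mathcal V_I$.

Apply \eqref{eq:AI} on the excursions and \eqref{eq:well} on the complementary intervals. Assign the increments of $Q$ and the
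errors $Chr$ to the adjacent excursions. As $Q(0)=Q(1)=0$, we obtain
\[
\A(\gamma)\geq\sum_I\big((1-C'_\varrho r)\mathcal V_I+\Upsilon_I\big).
\]
Here $\Upsilon_I=0$ if $I$ contains $0$ or $1$. Otherwise $I$ leads from some source $i$ to some source $j$, and
$\Upsilon_I=Q_i(t_I)-Q_j(t_I)$ with $t_I\in I$. This also vanishes if $i=j$. If $i\neq j$, completing the excursion by two
segments shows $\mathcal V_I\geq h(d_{ij}-C\varrho^2)$, whereas $|\Upsilon_I|\leq h(d_{ij}-\delta)$.
If $C\varrho^2<\delta/2$ and $n$ is large, every summand is positive.
\end{proof}

It remains to find the law of $Q$. For a fixed prior, the terms that are quadratic in the noise are only bounded by
$r^2\approx n^{-1/2}\log n$, which exceeds the size of the linear term. We show that they accumulate at a constant rate, so
that the fitted masses absorb them.

\begin{lemma}[Convergence to a Brownian bridge]\label{lem:bridge}
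If $a>0$, then $\sup_t|Q(t)|/h\to0$ in probability. If $a=0$, then in probability
\[
\sqrt n\,\sup_t\big|Q(t)-Z_{(0,t]}[\zeta]+tZ[\zeta]\big|\to0 .
\]
\end{lemma}
\begin{proof}
For a curve $u=(u_m,u_x)$ define the second order remainder
\[
\mathcal N_I(u)=\int_I\nabla L(\xi^*+u)-Hu+h^2\big((|\dot u_{x_i}|^2)_i,0\big)\dd t
+Z_I[\nabla\ell(\xi^*+u)-\nabla\ell(\xi^*)].
\]
If $|u|+h|\dot u|\lesssim r$ and $|u-u'|+h|\dot u-\dot u'|\lesssim r^2$ on $I$, then Taylor's formula and
Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:N}
|\mathcal N_I(u)|\lesssim r^2(h+|I|),\qquad|\mathcal N_I(u)-\mathcal N_I(u')|\lesssim r^3(h+|I|).
\end{equation}
Take $u=\hat\xi-\xi^*$. The definition of $Q$ and \eqref{eq:EL} combine to
\begin{equation}\label{eq:system}
\big(Q(t),(2h^2\hat m_i\dot u_{x_i}(t))_i\big)=H\int_0^tu\dd t'+Z_{(0,t]}[\nabla\ell(\xi^*)]+\mathcal N_{(0,t]}(u).
\end{equation}
Applying $\Pi$ eliminates $u_x$ from the linear term. With the positive definite matrix
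$H'=H_{mm}-H_{mx}H_{xx}^{-1}H_{xm}$ we get
\[
Q(t)=tH'u_m+Z_{(0,t]}[\zeta]+\Pi\mathcal N_{(0,t]}(u)+O(hr).
\]
By Lemma~\ref{lem:noise} at scale one, $|Z_{(0,t]}[\zeta]|\lesssim r_1$. Setting $t=1$ shows $|u_m|\lesssim r_1+r^2$, and hence
$|Q|\lesssim r_1+r^2$. For $a>0$ this is $o(h)$.

Let $a=0$, so that $|u_m|\lesssim r^2$. Subtracting $tQ(1)=0$, we see that it suffices to prove
\begin{equation}\label{eq:LLN}
\sqrt n\,\sup_t|\mathcal N_{(0,t]}(u)-t\mathcal N_{(0,1]}(u)|\to0\qquad\text{in probability.}
\end{equation}
Let $\mathsf M=\operatorname{diag}(m_i^*\mathrm{Id})$. Differentiating the position block of \eqref{eq:system} and using
$\hat m=m^*+O(r^2)$ gives the identity of measures
\[
-2h^2\mathsf M\ddot u_x+H_{xx}u_x=-Z_{\mathrm dt}[\partial_x\ell(\xi^*)]+\mathfrak e\qquad\text{on }(0,1),
\]
where $|\mathfrak e(I)|\lesssim hr^2$ for all intervals of length at most $h$.
The operator $-2\mathsf M\partial^2+H_{xx}$ on $\R$ has a fundamental solution $\Gamma$ whose entries are linear combinations of
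functions $e^{-c|t|}$ with $c>0$. Put $l=1/\lceil n^{1/4}\rceil$ and $\Gamma_n(t)=h^{-1}\Gamma(t/h)\chi(t/l)$, where
$\chi\in C_c^\infty((-1,1))$ equals one near zero. On $[l,1-l]$ define
\[
u'_m=0,\qquad u'_x(t)=-Z[\Gamma_n(t-\cdot)\partial_x\ell(\xi^*)].
\]
Convolve the differential equation with $\Gamma_n$. The cutoff causes an error smaller than any power of $n$.
On the intervals $[jh,(j+1)h]$, the suprema and variations of $h\Gamma_n$ and $h^2\dot\Gamma_n$ are summable in $j$, uniformly in
$n$. Integration by parts on each of them bounds $\Gamma_n*\mathfrak e$ and $h\dot\Gamma_n*\mathfrak e$ by $O(r^2)$. Therefore
\[
|u-u'|+h|\dot u-\dot u'|\lesssim r^2\qquad\text{on }[l,1-l].
\]

For $I_j=(jl,(j+1)l]\subset[l,1-l]$ put $\mathcal N_j=\mathcal N_{I_j}(u')$ if $|u'|\leq Cr$ on $I_j$ and
$|\mathcal N_{I_j}(u')|\leq Clr^2$, and put $\mathcal N_j=0$ otherwise. For large $C$, with high probability the first case
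occurs for all $j$. The variable $\mathcal N_j$ depends only on the events in $I_{j-1}\cup I_j\cup I_{j+1}$, and its law does not
depend on $j$ because the sources are at rest. Kolmogorov's maximal inequality, applied to each residue class of $j$ modulo $3$,
shows that the partial sums of $\mathcal N_j-\Ex\mathcal N_j$ are uniformly $O(\sqrt l\,r^2)$ in probability.
By \eqref{eq:N}, replacing $u$ by $u'$ costs $O(r^3)$, and incomplete or boundary intervals cost $O(lr^2)$.
All three bounds are $o(n^{-1/2})$, which proves \eqref{eq:LLN}.
\end{proof}

\begin{theorem}[Probability of a ghost-free reconstruction]\label{thm:rest}
Let $K\geq2$ sources be at rest, fix $q\in[1,q_0]$, and let $\sigma\leq\sigma_0$.
\begin{enumerate}
\item[(a)] If $a=0$, then
\[
\lim_{n\to\infty}\Prob(N_n=K)=\mathsf P_\sigma:=
\Prob\big(|B_i(t)-B_j(t)|\leq\sqrt\beta\,d_{ij}\text{ for all }t\text{ and }i\neq j\big),
\]
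where $B$ is the Brownian bridge in $\R^K$ with covariance $(\min\{t,t'\}-tt')\Sigma$.
We have $\mathsf P_\sigma=0$ for $q=1$ and $0<\mathsf P_\sigma<1$ for $q>1$.
\item[(b)] With independent standard Brownian bridges $B_1^0,\ldots,B_K^0$,
\[
\lim_{\sigma\to0}\mathsf P_\sigma=\Prob\Bigg(\bigg|\frac{B_i^0(t)}{(m_i^\dagger)^{1/2}}-\frac{B_j^0(t)}{(m_j^\dagger)^{1/2}}\bigg|
\leq2\sqrt{\beta(1-1/q)}\,|x_i^\dagger-x_j^\dagger|\text{ for all }t,i,j\Bigg).
\]
For $K=2$ this is \eqref{eq:Kol}.
\item[(c)] If $a>0$ and $q>1$, then $\Prob(N_n=K)\to1$.
\end{enumerate}
The limits in (a) and (c) are unchanged if the minimizer is also required to be unique.
\end{theorem}
\begin{proof}
Let $a=0$. By Donsker's theorem for compound Poisson processes, $\sqrt n(Z_{(0,t]}[\zeta]-tZ[\zeta])$ converges in law to $B$.
Since $h=\sqrt{\beta/n}$, Lemma~\ref{lem:bridge} shows that $\Theta$ converges in law to
$\max_{i\neq j}(\sup_t|B_i-B_j|/\sqrt\beta-d_{ij})$. By injectivity $\zeta_i\neq\zeta_j$, so each $B_i-B_j$ is a nonzero multiple of
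a standard Brownian bridge. The supremum of its modulus has a continuous distribution with unbounded support.
Thus the limit of $\Theta$ has no atom at zero, and Lemma~\ref{lem:switch} with $\delta\to0$ gives the limit in (a).
It also follows that $\mathsf P_\sigma<1$, and that $\mathsf P_\sigma=0$ for $q=1$. For $q>1$ the probability is positive, because
the law of $B$ charges every neighbourhood of zero.

Part (b) follows from Proposition~\ref{prop:limits} and the same absence of atoms. For $K=2$ the difference is a standard bridge
times $(m_1^\dagger m_2^\dagger)^{-1/2}$, and $\mathrm{Kol}$ is the distribution function of $\sup_t|B_1^0(t)|$.
In case (c), Lemma~\ref{lem:bridge} gives $\Theta\to-\min_{i\neq j}d_{ij}<0$, so Lemma~\ref{lem:switch} applies.
That lemma also provides the uniqueness statement.
\end{proof}

\begin{remark}[Choice of parameters]
In the double limit of part (b) the two tuning parameters enter only through $\beta(1-1/q)$.
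Raising $q$ from $2$ to infinity therefore has the same effect as doubling $\beta$. For two sources at distance $d$, the limiting
probability of a correct count reaches $95\%$ when $\beta(1-1/q)m_1^\dagger m_2^\dagger d^2$ is about $0.46$.
\end{remark}

\subsection{Divergence for sources in relative motion}\label{sec:motion}
For sources at rest and $q>1$, a weight $\beta_n$ growing like a power of $n$ removes the ghosts by Theorem~\ref{thm:rest}(c).
This remedy fails if the distance of two sources changes. The debiased model then prefers masses that change in time, and a
configuration can only imitate them by sending particles from one source to the other.

\begin{theorem}[Ghosts caused by debiasing]\label{thm:motion}
Let $K=2$, suppose that $|\gamma_1^\dagger-\gamma_2^\dagger|$ is not constant, and fix $q>1$. If $\sigma$ is small enough, then
$N_n\to\infty$ in probability for every $\beta>0$ and every $a\in(-1,1)$.
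\end{theorem}
\begin{proof}
By Propositions~\ref{prop:static} and~\ref{prop:mass}, $m_1^*$ is continuous and not constant. Fix $M\in\N$, recall
$\Delta_t=L_t-\min L_t$, and put
\[
\delta_M=\min_m\int_0^1\min_{x\in D^M}\Delta_t(m,x)\dd t .
\]
Here $m$ ranges over the compact set of nonnegative vectors whose total mass lies in the interval fixed before \eqref{eq:crude}.
The integrand is continuous in $(t,m)$. If $\delta_M$ were zero, uniqueness of the static fit would make every value $m_1^*(t)$ a sum
of entries of one vector $m$. There are only finitely many such sums, so $\delta_M>0$.
By \eqref{eq:split} and \eqref{eq:crude}, with high probability the infimum of $J/n$ over configurations of $M$ particles is at least
$\int\min L_t\dd t+\delta_M-O(r)$.

On the other hand, approximate $m_1^*$ uniformly by a step function whose values are multiples of $1/M'$.
Take $M'$ particles of mass $1/M'$. Let the corresponding number of them follow $x_1^*$ and the others follow $x_2^*$, with linear
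transitions on short intervals around the steps. For a sufficiently fine approximation this is a configuration $\xi$ with Lipschitz
curves, independent of $n$, such that $\int\Delta_t(\xi)\dd t\leq\delta_M/2$. By \eqref{eq:split} and \eqref{eq:crude},
\[
J(\xi)/n\leq\int_0^1\min L_t\dd t+\delta_M/2+O(r+h^2).
\]
Hence $N_n>M$ with high probability.
\end{proof}

\begin{remark}[Scope of the results]
The theorems concern the exact number of particles and give no lower bound on the mass of the ghosts.
The spherical scanner and the radial kernel provide the invariance used in Sections~\ref{sec:static} and~\ref{sec:one}.
The proofs of Theorem~\ref{thm:rest}(a) and (c) use the geometry only through smoothness, injectivity and the conclusions of
Proposition~\ref{prop:static}. We have not treated equal masses, discrete detectors, or the number of ghosts in
Theorems~\ref{thm:one} and~\ref{thm:rest} when they do occur.
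\end{remark}

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BCFR} K.~Bredies, M.~Carioni, S.~Fanzon, and F.~Romero.
On the extremal points of the ball of the Benamou--Brenier energy.
\emph{Bull. Lond. Math. Soc.}, 53(5):1436--1452, 2021.

\bibitem{CD} M.~Carioni and L.~Del Grande.
A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072, 2023.

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{DP} V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15(5):1315--1355, 2015.

\bibitem{HSW} Y.~Han, Y.~Shen, and Y.~Wu.
Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions.
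arXiv:2610.40566, 2026.

\bibitem{Li} B.~G. Lindsay.
The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11(1):86--94, 1983.

\bibitem{MSW} M.~Mauritz, B.~Schmitzer, and B.~Wirth.
A Bayesian model for dynamic mass reconstruction from PET listmode data. arXiv:2311.17784, 2023.

\bibitem{MW} M.~Mauritz and B.~Wirth.
Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET
reconstruction. arXiv:2407.17135, 2024.

\bibitem{McK} H.~P. McKean.
A limit law for the ground state of Hill's equation. \emph{J. Stat. Phys.}, 74:1227--1232, 1994.

\bibitem{Mo} L.~Modica.
The gradient theory of phase transitions and the minimal interface criterion.
\emph{Arch. Rational Mech. Anal.}, 98(2):123--142, 1987.

\bibitem{Pi} I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.

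\bibitem{RW} C.~R. Rojas and B.~Wahlberg.
On change point detection using the fused lasso method. arXiv:1401.5408, 2014.

\bibitem{SM} S.~Sardy and H.~Monajemi.
Threshold selection for total variation denoising. arXiv:1605.01438, 2016.

\bibitem{SSW} B.~Schmitzer, K.~P. Sch\"afers, and B.~Wirth.
Dynamic cell imaging in PET with optimal transport regularization.
\emph{IEEE Trans. Med. Imaging}, 39(5):1626--1635, 2020.

\bibitem{Wa} M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory}, 55(5):2183--2202, 2009.
\end{thebibliography}
\end{document}
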